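# Rare Long Jumps Make Exact Service Migration on a Line EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A service hosted in a mobile micro-cloud has to decide when to follow its user. For a nearest-neighbor random walk on a line, with transmission cost $\beta$, unit migration cost and discount factor $\gamma$, Wang et al. proved that two thresholds describe an optimal policy. They computed these in $O(n^5)$ arithmetic operations, where $n$ is the offset limit. We study how far these results can be taken when the steps remain independent and identically distributed but may skip areas. A finitely supported step law has an optimal threshold policy for all parameter values exactly when its probabilities are nonincreasing in the jump length on each side. For two-sided nearest-neighbor walks, finding the thresholds takes $\Theta(\log n)$ operations. Our main result is that rare long jumps can simulate arbitrary computations. Fix $\gamma$, $1-\gamma<\beta\le1$ and $\zeta>0$. With $O(\log n)$ jump lengths, each at most $n$ and of arbitrarily small total probability, finding one optimal action requires $n^{1-\zeta}$ arithmetic operations and comparisons. For rational data in binary, the same task is EXPTIME-complete, as is deciding whether a threshold policy is optimal from offset zero. The lower bounds are unconditional and concern exact solutions.

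**Index Terms.** Computational complexity, Markov decision process (MDP), mobile micro-cloud, random walk, service migration, threshold policy

## I. Introduction

Mobile micro-clouds place small groups of servers next to basestations, so that a service can run close to its user. Once the user has moved away, the operator either pays in every timeslot to carry data over the backhaul, or pays once to migrate the service. Wang et al. [1] modeled this choice as an MDP for a user who moves along a line by at most one area per slot. They showed that it is optimal to migrate when the offset between user and service leaves an interval, and they gave a policy iteration algorithm for the endpoints.

A user can, however, cross several areas between two observations. Allowing this leaves the model very small. It still has two actions, constant costs and no state other than the offset. One might therefore expect a few more thresholds and a similar algorithm.

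In the literature, the positive results cover regular walks. The follow-up work [2] treats distance-dependent costs for nearest-neighbor motion, with $O(n^2)$ operations per policy iteration step. Hajek et al. [3] obtain distance thresholds for location registration under symmetric walks, and Christensen and Irle [4] study one-sided stopping rules.

The negative results concern richer models. General MDPs are P-complete [5], there are lower bounds based on reading their input [6], and policy iteration can take superpolynomially many steps even on deterministic MDPs [7]. The closest results to ours are the EXPTIME-completeness of finite-horizon MDPs [8], of MDPs with a cost budget [9], and of two-player games on the integers [10]. Those reductions use a designed state graph or players who choose the moves. Here the walk is uncontrolled, and every step has the same probability at every offset. We know of no earlier hardness result in this setting.

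In this paper, we first characterize the step laws for which the threshold theorem of [1] holds. We also reduce the cost of finding the thresholds of a two-sided nearest-neighbor walk to the optimal $\Theta(\log n)$ operations. We then construct walks that differ from a one-directional walk of [1] only by rare jumps, and whose optimal policies carry out a prescribed computation. For fixed $\gamma$ and $1-\gamma<\beta\le1$, this gives three results:

- One optimal action costs $n^{1-\zeta}$ operations, although the input has only $O(\log n)$ real numbers. The optimal actions at $n^{1-\zeta}$ offsets can form any pattern.
- For rational data in binary, deciding the optimal action is EXPTIME-complete. For fixed $\beta$ outside the stated range, it takes polynomial time.
- For the same data, computing the optimal cost to a number of bits given in unary is PSPACE-hard.

Section II formulates the problem, and Section III treats threshold policies. Section IV constructs the walks, Section V derives the lower bounds, and Section VI concludes.

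## II. Problem Formulation

In each slot the user moves by $j$ areas with probability $p_j$, independently of the past. The law $p$ has finite support, and [1] is the case of support in $\{-1,0,1\}$. The state $s$ is the user's location minus the service's location. At $s\ne0$ we either *stay*, at cost $\beta>0$, or *migrate* to the user, at cost $1$. Migration is forced when $s\le M$ or $s\ge N$, where $M<0<N$.

Put $n=\max\{|M|,N\}$ and $\Omega=\{s: M<s<N,\ s\neq 0\}$. For $0<\gamma<1$, the optimal discounted cost satisfies

$$V(0)=\gamma\sum_jp_jV(j),\qquad V(s)=\min\Big\{\beta+\gamma\sum_jp_jV(s+j),\ 1+V(0)\Big\}\quad(s\in\Omega),$$

and $V(s)=1+V(0)$ elsewhere.

A *threshold policy* stays exactly on an interval $[k_1,k_2]\ni0$. A policy is *optimal* if it attains $V$ at every state, and *optimal from zero* if it attains $V(0)$. The always-migrate policy has $k_1=k_2=0$, and its cost from zero is $V_{\rm am}=\gamma(1-p_0)/(1-\gamma)$.

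We count operations in algebraic computation trees [11]. The limits $M,N$ and the possible step lengths are fixed, and $\beta,\gamma,p_j$ are real inputs. A node applies one of $+,-,\times,\div$ to inputs, real constants or earlier results, or it branches on a sign. The cost is the depth of the tree. The algorithms of [1] and Gaussian elimination fit this model.

Write $[x]^+=\max\{x,0\}$ and

$$w_j=\frac{\gamma p_j}{1-\gamma p_0}\quad(j\ne0),\qquad \lambda_0=\frac{\beta}{1-\gamma p_0}-1.$$

The *weights* $w_j$ sum to at most $\gamma$. For real $\lambda$, consider

$$u(s)=[\Delta(s)]^+\quad(s\in\Omega),\qquad \Delta(s)=\sum_{j\ne0}w_ju(s+j)-\lambda,\tag{1}$$

with $u(0)=1$ and $u=0$ elsewhere. This is a discounted form of the divisible sandpile equation [12], whose relation to optimal stopping is used in [13].

**Lemma 1.** *Equation (1) has a unique solution $u_\lambda$, with associated $\Delta_\lambda$, and the following hold.*

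*(a) The solution is nonincreasing and $1/(1-\gamma)$-Lipschitz in $\lambda$. If $\lambda\ge0$, then $u_\lambda\le\gamma$ away from zero. If $\bar u\ge0$, $\bar u(0)=1$, and $\bar u$ is at least its own $\Delta$ on $\Omega$, then $u_\lambda\le\bar u$.*

*(b) The function $\Phi(\lambda)=\lambda_0+\sum_{j\ne0} w_ju_\lambda(j)-\lambda$ is strictly decreasing and has a root $\lambda^*$. The saving from staying rather than migrating at $s\in\Omega$ has the sign of $\Delta_{\lambda^*}(s)$. Moreover,*

$$V(0)=V_{\rm am}-\frac{1-\gamma p_0}{1-\gamma}(\lambda^*-\lambda_0).\tag{2}$$

*(c) Every $\lambda>0$ equals $\lambda^*$ for some $\beta>0$.*

*Proof.* The right side of (1) is monotone and is a contraction with modulus $\gamma$. Iteration from the indicator of $\{0\}$ therefore increases to the unique solution, and (a) follows by induction along this iteration.

For (b), put $u=1+V(0)-V$ and define $\lambda$ by

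$$(1-\gamma p_0)\lambda=\beta-(1-\gamma)(1+V(0)).\tag{3}$$

The saving at $s$ is $\gamma p_0u(s)+(1-\gamma p_0)\Delta(s)$, and $u(s)$ is its positive part. Considering $u(s)>0$ and $u(s)=0$ separately gives (1) and the statement about signs. The equation for $V(0)$ becomes $\Phi(\lambda)=0$, and (2) is a rearrangement of (3).

For (c), take $\lambda_0=\lambda-\sum_{j\ne0} w_ju_\lambda(j)$. This exceeds $-1$, so it corresponds to some $\beta>0$. ∎

## III. Limits of the Threshold Policy

### A. When an Optimal Threshold Policy Exists

**Proposition 1.** *A step law has an optimal threshold policy for all $\beta,\gamma,M,N$ if and only if $p_1\ge p_2\ge\cdots$ and $p_{-1}\ge p_{-2}\ge\cdots$.*

*Proof.* Assume the inequalities, and iterate (1) at $\lambda^*$ from the indicator of $\{0\}$. Suppose an iterate $u$ has an interval $[l,r]\ni0$ as its support. For $s>r$, the sum $\sum_{x=l}^rw_{x-s}u(x)$ is nonincreasing in $s$, and the symmetric statement holds for $s<l$. The next iterate is at least $u$, so its support is again an interval. Hence the support of $u_{\lambda^*}$ is an interval, and staying exactly there is optimal.

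Conversely, suppose by symmetry that $p_{-j}<p_{-j-1}$ for some $j\ge1$. Take $N>j+1$ and $2\gamma<p_{-j-1}-p_{-j}$. By Lemma 1(c), choose $\beta$ so that $\lambda^*=(w_{-j}+w_{-j-1})/2$. By Lemma 1(a),

$$0\le\Delta_{\lambda^*}(s)-(w_{-s}-\lambda^*)\le\gamma^2\qquad(s\in\Omega).$$

Since $(w_{-j-1}-w_{-j})/2>\gamma^2$, migrating is strictly better at $j$, and staying is strictly better at $j+1$. ∎

### B. Finding the Optimal Thresholds

**Proposition 2.** *For nearest-neighbor walks with $p_1,p_{-1}>0$ and $n\ge2$, optimal thresholds can be found with $O(\log n)$ operations, and $\log_3n$ operations are necessary.*

*Proof.* For given $\lambda$, the two sides of zero decouple in (1). On the positive side, define

$$\xi_{-1}=\xi_0=0,\qquad w_{-1}\xi_{i+1}=\xi_i-w_1\xi_{i-1}+1\quad(i\ge0).$$

Since $w_1+w_{-1}<1$, induction gives $\xi_0<\xi_1<\cdots$. Put $\tau_i=1/\xi_i$ and $\tau_0=\infty$. For $1\le i\le N$, substitution shows that $u_{\tau_i}(s)=\xi_{i-s}/\xi_i$ for $0\le s\le i$, and that $u_{\tau_i}(s)=0$ for $s>i$.

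Let $1\le i<N$. At both $\lambda=\tau_i$ and $\lambda=\tau_{i+1}$, we have $u=\Delta$ on $1,\dots,i$, and $u=0\ge\Delta$ beyond $i$. Thus $u_\lambda$ is affine in $\lambda$ between these values. The piece with $i=N-1$ extends to all smaller $\lambda$, and $u_\lambda$ vanishes on the positive side for $\lambda\ge\tau_1$.

Consequently, an optimal $k_2$ is the number of $i\in\{1,\dots,N-1\}$ with $\tau_i\ge\lambda^*$. It is the only optimal value if $\lambda^*$ is not a breakpoint $\tau_i$. The negative side is symmetric. By Lemma 1(c), there are at least $n$ different forced answers, which proves the lower bound.

For the upper bound, write $\Phi=\lambda_0+R_++R_--\lambda$, where $R_\pm(\lambda)=w_{\pm1}u_\lambda(\pm1)$. The recurrence for $\xi$ is multiplication by a $3\times3$ matrix, and we precompute its repeated squares. We search for each threshold one binary digit at a time, starting with the most significant. Each probe then yields a breakpoint, and the value of $R_+$ or $R_-$ there, in $O(1)$ operations.

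We interleave the two searches, as in selection from two sorted lists. Let the current probes be $\tau$ for $R_+$ and $\tau'$ for $R_-$, with $\tau\ge\tau'$; the other order is symmetric. Monotonicity gives

$$\Phi(\tau)\le X:=\lambda_0+R_+(\tau)+R_-(\tau')-\tau\le\Phi(\tau').$$

If $X\le0$, then $\lambda^*\le\tau$. Otherwise $\lambda^*>\tau'$. In either case one search advances by a digit.

When one search ends, we replace its function $R_\pm$ by the nonincreasing affine piece valid at $\lambda^*$. This preserves the root, and the other search finishes by direct evaluation. ∎

## IV. Simulating a Computation with a Random Walk

### A. Arrays

An *array* has $T$ rows, $W$ columns and $G$ types. Here $T$ and $W$ are powers of an integer $B\ge2$, and $TW=B^k$ with $k\ge1$. For $1\le g\le G$, $0\le t<T$ and $0\le y<W$, its values are

$$z_g(t,y)=\Big[f_g(t,y)-b_g+\sum_{h,\ |r|<W}c_{ghr}\,z_h(t-1,y+r)\Big]^+.\tag{4}$$

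Values outside the array are zero. All coefficients $b,c,f$ are nonnegative, and the *inputs* $f_g(t,y)$ vanish for $t\ge1$. Let $m$ count the nonzero coefficients, and let $C\ge1$ bound their sum. The *output* is $z^*=z_1(T-1,0)$.

There are two obstacles to realizing (4) inside (1). The values of $u$ decay along a computation, while the same $\lambda$ is subtracted at every offset. Also, a step intended for one offset acts at all others.

We overcome the first obstacle with *broadcast* steps, which cancel $\lambda$ at all cells of the array, up to a prescribed bias, through paths of only $k$ steps. We overcome the second by choosing lengths so that every unintended step from these paths lands where $u=0$.

### B. Constructing the Walk

Fix $\gamma$, $1-\gamma<\beta\le1$ and $\delta>0$. Decreasing $\delta$ if necessary, assume $\delta\le1-(1-\gamma)/\beta$. Put $G'=2(G+1)$ and

$$a=\frac{\gamma\delta}{8G'kB},\qquad \lambda=\Big(\sum_{i=1}^k\frac1{i!\,a^i}\Big)^{-1},\qquad \eta=\frac{(1-\gamma)\lambda}4,\qquad \epsilon=\frac{\eta\lambda}{14C}.$$

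Then $\epsilon\le\eta\le\lambda\le a\le\gamma$ and $ka\le1/2$. Let $F\ge2$ be the least integer with $\gamma^F\le\eta/2$.

*1) Rescaling.* Put $Z_g(t,y)=\epsilon^{t+2}z_g(t,y)$. Add a *clock* type with $Z_0(t,y)=\epsilon(1-\epsilon^{t+1})$. All of these are zero outside the array. They satisfy

$$Z_0(t,y)=\big[\epsilon(1-\epsilon)+\epsilon Z_0(t-1,y)\big]^+,$$

$$Z_g(t,y)=\Big[-\epsilon^2b_g+\epsilon^2f_g(t,y)+\epsilon b_gZ_0(t-1,y)+\sum_{h,r}\epsilon c_{ghr}Z_h(t-1,y+r)\Big]^+.$$

The second bracket is $\epsilon^{t+2}$ times the bracket in (4).

Make two copies of every type, and let each copy read only from the other copy of the system. The values are unchanged. We now have $G'$ types, obeying

$$Z_g(t,y)=\Big[\alpha_g+\hat f_g(t,y)+\sum_{h\ne g,\ r}\hat c_{ghr}Z_h(t-1,y+r)\Big]^+.\tag{5}$$

Here $|\alpha_g|\le\epsilon C\le\lambda^2$, and the coefficients $\hat c,\hat f$ sum to at most $2\epsilon(C+1)$. The names $0$ and $1$ refer to the first copies of the clock and output types.

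*2) Broadcast weights.* For $J\subseteq[k]=\{1,\dots,k\}$, define

$$v_g(\emptyset)=1,\qquad v_g(J)=\sum_{i\in J}a_{g,i}\,v_g(J\setminus\{i\})-\lambda.\tag{6}$$

We choose $a_{g,i}\in[a/2,2a]$ so that

$$v_g(J)>0\quad(J\ne[k]),\qquad v_g([k])=\alpha_g.\tag{7}$$

To do so, first take every $a_{g,i}=a$. A set of size $\ell$ then has value

$$v_\ell=\ell!\,a^\ell\Big(1-\lambda\sum_{i=1}^{\ell}\frac1{i!\,a^i}\Big)\in[0,1].$$

Thus $v_k=0$, and $v_\ell=(v_{\ell+1}+\lambda)/((\ell+1)a)\ge2\lambda$ for $\ell<k$.

Now change $a_{g,1}$ to $a+\chi$. Sets without the element $1$ keep their values. The value of a set of size $\ell$ containing $1$ is affine in $\chi$, with slope $\sigma_\ell$ given by $\sigma_1=1$ and $\sigma_\ell=v_{\ell-1}+(\ell-1)a\sigma_{\ell-1}$. Hence $0\le\sigma_\ell\le2$ and $\sigma_k\ge2\lambda$. The choice $\chi=\alpha_g/\sigma_k$ has $|\chi|\le\lambda/2$ and gives (7).

*3) Offsets.* Let $P_1,\dots,P_k$ be the powers $B^i<W$, followed by the numbers $2WB^i$ with $B^i<T$. The sums $\sum_i d_iP_i$ with digits $0\le d_i<B$ are distinct. They are exactly the numbers $2Wt+y$ for positions $(t,y)$ of the array, and they lie below $I=2WT$.

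Number the pairs $(g,i)$ by $\nu=0,\dots,\Lambda-1$, where $\Lambda=G'k$. Let $\mathbf e_{g,i}$ be the unit vectors of $\mathbb Z^\Lambda$, and put $\mathbf 1_{g,J}=\sum_{i\in J}\mathbf e_{g,i}$ and $\mathbf 1_g=\mathbf 1_{g,[k]}$. As in subset-sum reductions [14], we pack vectors into integers. With $Q=3F$, $K=(k+3)I$ and $H=(k+1)3^\Lambda$, define the additive map

$$\langle x,\iota\rangle=Q\Big(\iota+K\sum_\nu x_\nu(H+3^\nu)\Big).$$

The *generators* are the numbers $\langle\mathbf e_{g,i},dP_i\rangle$ with $0\le d<B$. Let $\Sigma$ be the set of their finite sums, with repetition allowed and including $0$.

**Lemma 2.** *Let $x\in\{-1,0,1,2\}^\Lambda$, $\sum_\nu x_\nu\le k$ and $|\iota|\le3I$. If $\langle x,\iota\rangle$ is a sum of generators, then their first arguments sum to $x$ and their second arguments sum to $\iota$.*

*Proof.* Suppose there are $\ell$ generators, with arguments summing to $x'$ and $\iota'$. Each generator is at least $QKH$, and $\langle x,\iota\rangle<QK(k+1)H$. Hence $\ell\le k$.

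It follows that $|\iota-\iota'|<K$. Since $K$ divides this difference, $\iota=\iota'$. We are left with

$$\sum_\nu(x'_\nu-x_\nu)3^\nu=H\Big(\sum_\nu x_\nu-\ell\Big).$$

The left side has absolute value below $H$, so both sides vanish.

The carries $\kappa_\nu=3^{-\nu}\sum_{\mu<\nu}(x'_\mu-x_\mu)3^\mu$ are therefore integers, with $\kappa_0=\kappa_\Lambda=0$. They exceed $-1$ because $x'_\mu-x_\mu\ge-2$, so they are nonnegative. Summing $x'_\nu-x_\nu=3\kappa_{\nu+1}-\kappa_\nu$ gives $0=2\sum_\nu\kappa_\nu$. Thus all carries vanish, and $x'=x$. ∎

A *node* is an offset $\langle\mathbf 1_{g,J},\sum_{i\in J}d_iP_i\rangle$. The node with $J=\emptyset$ is $0$. By Lemma 2, every other node determines its $g$, $J$ and digits. The nodes with $J=[k]$ are the *cells*

$$s_g(t,y)=\langle\mathbf 1_g,\,2Wt+y\rangle.$$

All nodes lie in $[0,N_0)$, where $N_0=QK(k+1)H$.

*4) Steps.* The walk has the following steps.

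| Step | Length | Weight |
|---|---|---|
| drift | $1$ | specified below |
| broadcast $(g,i,d)$ | $-\langle\mathbf e_{g,i},dP_i\rangle$ | $a_{g,i}$ |
| wire $(g,h,r)$, $h\neq g$ | $\langle\mathbf 1_h-\mathbf 1_g,\ r-2W\rangle$ | $\hat c_{ghr}$ |
| input $(g,y)$ | $-s_g(0,y)$ | $\hat f_g(0,y)$ |
| probe | $F$ | $\epsilon$ |
| return | $-F$ | $\lambda-\epsilon^2/2$ |
| output link | $s_1(T-1,0)-F$ | $\epsilon$ |
| clock link | $s_0(T-1,0)-F$ | $\epsilon/2$ |

All lengths have absolute value below $N_0$. None is zero; for wires this follows from Lemma 2. We omit steps of weight zero. If two lengths coincide, their weights add, but we analyze the steps separately.

Call the drift and the broadcasts *main* steps. Call the wires, inputs, probe and links *light* steps. The light steps have total weight at most $7\epsilon C\le\eta/2$. All steps other than the drift have total weight at most $2aG'kB+2a\le\gamma\delta/2$.

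Choose the drift weight so that all weights sum to $\rho=1-(1-\gamma)(1+\lambda)/\beta$. The drift weight is positive, because $\rho\ge\delta-\lambda>\gamma\delta/2$. Finally, put

$$p_0=\frac1\gamma\Big(1-\frac\beta{1+\lambda}\Big),\qquad p_j=\frac{\beta\,w_j}{\gamma(1+\lambda)}\quad(j\ne0).$$

These numbers are nonnegative and sum to one. They give the weights in the table, and they satisfy

$$\lambda_0=\lambda,\qquad \sum_{j\notin\{0,1\}}p_j\le\delta.$$

### C. The Optimal Policy of the Constructed Walk

From now on $|M|,N\ge N_0$. Call an offset $s\neq F$ *void* if its residue modulo $Q$ is in $\{1,\dots,2F\}$, or if it is a multiple of $Q$ outside $\Sigma$.

**Lemma 3.** *At every void offset $u_\lambda=0$. At every void offset in $\Omega$, also $\Delta_\lambda<0$.*

*Proof.* Let $D(s)$ be the least number of main steps leading from $s$ to $0$ in $\mathbb Z$. If $D(s)<F$, then $s+j\in\Sigma$ for some $0\le j<F$. Hence $D(s)\ge F$ at all void offsets and at $s=F$.

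Define $\bar u(s)=\gamma^{D(s)}$ if $D(s)<F$, put $\bar u(F)=\eta$, and put $\bar u=0$ otherwise. Let $\bar\Delta$ be the corresponding function in (1). Note that $\bar u\le\gamma$ away from zero.

Let $s\ne0,F$. A main step decreases $D$ by at most one, so the main steps contribute at most $\gamma^{D(s)}+\eta$ to $\bar\Delta(s)$. The return step does not land at zero, so it contributes at most $\gamma\lambda$. The light steps contribute at most $\eta/2$. Since $(1-\gamma)\lambda=4\eta$,

$$\bar\Delta(s)\le\gamma^{D(s)}-\tfrac52\eta.$$

This is at most $\bar u(s)$, and it is negative when $D(s)\ge F$.

At $s=F$, the three contributions are at most $\gamma^F$, $\lambda$ and $\eta/2$. Therefore $\bar\Delta(F)\le\eta=\bar u(F)$. Lemma 1(a) now gives $u_\lambda\le\bar u$, and hence $\Delta_\lambda\le\bar\Delta$. ∎

**Proposition 3.** *For the constructed walk and all $|M|,N\ge N_0$, the following hold.*

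*(a) If $z^*<1/2$, migrating is the unique optimal action at $F$, and the always-migrate policy is optimal from zero. At each cell of a type other than the clock, the saving from staying has the sign of the corresponding bracket in (4).*

*(b) If $z^*>1/2$, staying is the unique optimal action at $F$, and no threshold policy is optimal from zero. Moreover, $V(0)\le V_{\rm am}-\epsilon^{T+3}(z^*-1/2)/2$.*

*Proof.* We first compute $u_\lambda$. By Lemma 3, steps that land at void offsets can be ignored.

Consider a node with type $g$, set $J$ and digits $d_i$. The drift, probe, return and links lead from it to residues $1$, $F$, $2F$ and $2F$, respectively. All these destinations are void, except that the probe leads from $0$ to $F$.

Every other step leads to a point $\langle x,\iota\rangle$ satisfying the hypotheses of Lemma 2. If $x$ has an entry $-1$, this point is outside $\Sigma$ and thus void. Only three cases remain. In each of them, Lemma 2 shows that the destination is either void or a node with first argument $x$.

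- *A broadcast $(g,i,d)$ with $i\in J$.* By uniqueness of digits, it reaches a node exactly when $d=d_i$. It then deletes $i$ from $J$.
- *A wire $(g,h,r)$ from a cell $s_g(t,y)$.* It leads to $\langle\mathbf 1_h,2W(t-1)+y+r\rangle$. Since $-W<y+r<2W$, this is a node exactly when $(t-1,y+r)$ lies in the array. That node is $s_h(t-1,y+r)$.
- *An input $(g,y')$ from a cell $s_g(t,y)$.* It reaches a node exactly when $(t,y)=(0,y')$. That node is $0$.

By induction on $|J|$, (6) and (7) give $u_\lambda=v_g(J)$ at every node with $J\ne[k]$. At a cell, the broadcasts together with the term $-\lambda$ thus contribute exactly $\alpha_g$. By induction on $t$, the value $\Delta_\lambda(s_g(t,y))$ is the bracket in (5), and $u_\lambda(s_g(t,y))=Z_g(t,y)$.

From $F$, the drift and the probe lead to $F+1$ and $2F$. The broadcasts, wires and inputs lead to other offsets of residue $F$. All of these are void, so only the return and the links count:

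$$\Delta_\lambda(F)=-\frac{\epsilon^2}2+\epsilon Z_1(T-1,0)+\frac\epsilon2Z_0(T-1,0)=\epsilon^{T+2}\Big(z^*-\frac12\Big).\tag{8}$$

From $0$, every step except the probe reaches a void offset. Since $u_\mu\le u_\lambda$ for $\mu\ge\lambda$, and $\lambda_0=\lambda$, we obtain

$$\Phi(\mu)=\lambda+\epsilon\,u_\mu(F)-\mu\qquad(\mu\ge\lambda).\tag{9}$$

If $z^*<1/2$, then (8) and (9) give $\lambda^*=\lambda=\lambda_0$. Part (a) follows from Lemma 1(b).

If $z^*>1/2$, then $\Phi(\lambda)>0$. Hence $\lambda^*-\lambda=\epsilon u_{\lambda^*}(F)>0$, so staying is strictly better at $F$. Migrating is strictly better at the void offset $1$, because $\Delta_{\lambda^*}(1)\le\Delta_\lambda(1)<0$. Both offsets are reached from zero in one slot with positive probability. A policy that is optimal from zero must therefore migrate at $1$ and stay at $F>1$, which no threshold policy does.

Finally, the Lipschitz bound and $\epsilon\le1-\gamma$ give

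$$\lambda^*-\lambda\ge\epsilon u_\lambda(F)-(\lambda^*-\lambda).$$

Combining this with (8) and (2) proves the bound on $V(0)$. ∎

We record the size of the construction, with constants depending on $\beta,\gamma,\delta$. There are $O(GkB+m)$ step lengths. Since $\lambda\ge a^k/k$, we have $F=O(k\log(GkB))$ and

$$N_0=O\big(k^4\log(GkB)\,3^{G'k}\,TW\big).\tag{10}$$

For rational data, the walk and $\epsilon$ are computable in time polynomial in $G,k,B,m$ and the bit length of the coefficients. If $b,c,C$ are fixed, then $p$ is an affine function of the inputs $f$.

## V. Lower Bounds

### A. Arithmetic Operations

Our first array iterates the tent map. Repeated folding is a familiar source of exponentially many oscillations, for example in neural networks [15]. Because (4) allows no negative weights, we carry the orbit on two parabolas. The counting argument is of the kind used in [11].

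**Proposition 4.** *Fix $\gamma$, $1-\gamma<\beta\le1$, $\delta>0$ and $0<\zeta<1$. Let $-M=N=n$ be sufficiently large. There are a set of $O(\log n)$ step lengths in $(-n,n)$ and an offset $F$ such that, among laws on this set with $\sum_{j\notin\{0,1\}}p_j\le\delta$, the following hold.*

*(a) Every algebraic computation tree that finds an optimal action at $F$ has depth at least $n^{1-\zeta}$. So does every tree that decides whether a threshold policy is optimal from zero.*

*(b) There are at least $n^{1-\zeta}$ offsets on which every pattern of the two actions is uniquely optimal for some law.*

*Proof.* Take $W=1$, and omit the column index. Use three types:

$$\begin{aligned}z_1(t)&=[\,2z_1(t-1)+2z_2(t-1)+2z_3(t-1)-2+f_1(t)\,]^+,\\ z_2(t)&=[\,4z_2(t-1)+4z_3(t-1)-3+f_2(t)\,]^+,\\ z_3(t)&=[\,4z_1(t-1)-3\,]^+.\end{aligned}$$

For $\theta\in[0,1]$, let $f_1(0)=2+2\theta-\theta^2$ and $f_2(0)=4-\theta^2$. We may take $C=33$.

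Put $\phi_0=\theta$ and $\phi_{t+1}=1-|1-2\phi_t|$. We claim that

$$z_1(t)=1-(1-\phi_t)^2,\qquad z_2(t)+z_3(t)=1-\phi_t^2.$$

This holds at $t=0$. If it holds at $t$, the three brackets in the next row are

$$1-(1-2\phi_t)^2,\qquad 1-4\phi_t^2,\qquad 1-4(1-\phi_t)^2.\tag{11}$$

The cases $\phi_t\le1/2$ and $\phi_t\ge1/2$ each give the claim at $t+1$.

Choose a constant $B$ with $B\ge(3^9B)^{1-\zeta/2}$. Put $k=\lfloor\log n/\log(3^9B)\rfloor$ and $T=B^k$. Since $G'=8$, (10) gives $N_0\le n$ for large $n$. There are $O(\log n)$ step lengths, and $T=\Omega(n^{1-\zeta/2})$. The lengths do not depend on $\theta$, and the probabilities are polynomials in $\theta$ of degree at most two.

For (a), take $\theta=i/2^{T-1}$ with $0\le i\le2^{T-1}$. Then $\phi_{T-1}$, and hence $z^*$, is $0$ for even $i$ and $1$ for odd $i$. By Proposition 3, the correct answer alternates along these points.

In a tree of depth $d$, every tested quantity is a rational function of $\theta$ whose numerator and denominator have degree at most $2^{d+1}$. There are at most $3^d$ tests. The tested functions that are not identically zero thus have at most $4\cdot6^d$ zeros and poles in total. These divide $[0,1]$ into at most $8\cdot6^d+1$ points and intervals, on each of which the answer is constant. Hence $8\cdot6^d\ge2^{T-1}$, and $d\ge(T-4)/3\ge n^{1-\zeta}$ for large $n$.

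For (b), start from $\phi_{T-1}=1/4$, so that $z^*=7/16$. Going backward, choose each $\phi_t$ freely as $\phi_{t+1}/2$ or $1-\phi_{t+1}/2$. The last bracket in (11) is negative for the first choice and positive for the second. By Proposition 3(a), this prescribes the unique optimal action at $T-1$ cells. ∎

A threshold policy is specified by $O(\log n)$ bits. By part (b), any encoding of optimal policies for these walks needs $n^{1-\zeta}$ bits in the worst case. This exponent is essentially the largest possible, since $|\Omega|<2n$.

### B. Bit Complexity

We now fix rational $\beta,\gamma,\delta$. An instance consists of $M$, $N$ and the list of pairs $(j,p_j)$ with rational $p_j$, all in binary.

**Proposition 5.** *If $1-\gamma<\beta\le1$, both of the following problems are EXPTIME-complete, even for laws with $\sum_{j\notin\{0,1\}}p_j\le\delta$:*

*(a) deciding whether staying is optimal at a given offset;*

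*(b) deciding whether some threshold policy is optimal from zero.*

*In particular, by the time hierarchy theorem, neither has a polynomial-time algorithm.*

*Proof.* The MDP has exponentially many states. In exponential time we can solve it by linear programming and evaluate every threshold policy.

For hardness, we use the usual computation tableau. Fix a one-tape machine that decides an EXPTIME-complete language in exponential time. We may assume that its head starts in column 1 and never moves left of it. On acceptance it remains there forever, and that column shows a distinguished symbol $\mathsf{acc}$.

Row $t$ of the tableau lists the tape at time $t$, with the state attached to the scanned symbol. A left marker occupies column 0. A right marker starts three columns beyond the input and advances by one column per row, so it is never adjacent to the head. Three kinds of rules generate the next row:

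- The left marker reproduces itself.
- The right marker produces a blank in its own column and a right marker in the next.
- Three consecutive symbols, with no marker in the middle, produce the new middle symbol prescribed by the machine.

Exactly one rule produces each symbol of the next row, and no rule produces a symbol beyond its right marker.

Introduce one type per rule. Also introduce one initial type per symbol, with no other coefficients than input 1 wherever row 0 holds that symbol. Let $X_\omega(t,y)$ be the sum of the initial type of $\omega$ and the types of all rules that produce $\omega$. A rule with $\ell$ premises, requiring symbol $\omega_i$ at relative column $r_i$, has value

$$\Big[\sum_{i=1}^\ell X_{\omega_i}(t-1,y+r_i)-(\ell-1)\Big]^+.$$

This has the form (4). By induction, $X_\omega(t,y)$ is 1 if the tableau holds $\omega$ at $(t,y)$, and 0 otherwise. Add the output type $z_1(t,y)=X_{\mathsf{acc}}(t-1,y+1)$.

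Take $B=2$, with $T$ and $W$ large enough to contain the computation and two further rows. Then $G$ is constant, $k$ and $m$ are polynomial, and $z^*$ is 1 or 0 according as the machine accepts or rejects. Proposition 3 reduces the language to (a) and its complement to (b). Since EXPTIME is closed under complement, both problems are hard. ∎

The cost differences in this reduction can be doubly exponentially small. Polynomially many bits of precision already give a hard problem.

**Proposition 6.** *If $1-\gamma<\beta\le1$, computing $V(0)$ within $2^{-L}$, with $L$ in unary, is PSPACE-hard for the same class of laws. It can be done in polynomial space.*

*Proof.* Truncating the horizon after $O(L)$ slots gives the required accuracy. The resulting recursion can be evaluated depth-first in polynomial space.

For hardness, take a prenex quantified Boolean formula with $\ell\ge1$ variables, numbered $0,\dots,\ell-1$ from the outermost. Let $B=2$ and $W=2^\ell$, and give each row its own types. As in monotone circuit simulations [16], store a truth value in two types as $(1,0)$ or $(0,1)$. An empty column holds $(0,0)$. A value can be copied or shifted in one row. Any Boolean function of two values takes two rows: compute the four conjunctions as $[z+z'-1]^+$, and then add the appropriate ones.

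Start with a marker $\mu$ equal to 1 in column 0 only. In round $i=0,\dots,\ell-1$, give variable $i$ the pair $(\mu(y-2^i),\mu(y))$. Simultaneously replace every earlier quantity $z(y)$, including the marker, by $z(y)+z(y-2^i)$. After these rounds, column $y$ holds the assignment given by the binary digits of $y$.

Evaluate the quantifier-free part in all columns at once. Then, for $i=\ell-1,\dots,0$, combine columns $y$ and $y+2^i$ by the conjunction or disjunction that quantifier $i$ requires. After this step the columns $y<2^i$ are correct, so column 0 ends with the truth value. Pad by copying until $T$ is a power of two.

The parameters $G,k,m,T$ are polynomial. By Proposition 3, $V(0)=V_{\rm am}$ for a false formula, and $V(0)\le V_{\rm am}-\epsilon^{T+3}/4$ for a true one. A polynomial $L$ distinguishes the two cases. ∎

Finally, the range of $\beta$ cannot be enlarged.

**Proposition 7.** *For fixed $\beta\le1-\gamma$ or fixed $\beta>1$, the optimal actions at a given offset can be found in polynomial time.*

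*Proof.* If $\beta\le1-\gamma$, then (3) gives $\lambda^*\le0$, so staying is optimal throughout $\Omega$. Migrating is also optimal at $s$ exactly when $\Delta_{\lambda^*}(s)=0$, which requires $\lambda^*=0$. By (3), this means $\beta=1-\gamma$ and $V(0)=0$, that is, $p_0=1$. In that case the two actions tie everywhere in $\Omega$.

If $\beta>1$, then $\lambda^*\ge\lambda_0\ge\beta-1$. Put $u=u_{\lambda^*}$ and $A=\{s\in\Omega:u(s)>0\}$. Summing (1) over $A$ gives

$$\sum_{s\in A}u(s)+|A|\lambda^*\le\gamma\Big(1+\sum_{s\in A}u(s)\Big),$$

so $|A|\le\gamma/(\beta-1)$, which is a constant.

From each $s\in A$, some step leads to a strictly larger value of $u$. Hence $s$ reaches zero in at most $|A|$ steps, and $A$ lies in an explicit set of polynomially many offsets. Forcing migration outside this set does not change $V$. A linear program of polynomial size then determines $V$, and with it the optimal actions at any offset. ∎

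## VI. Conclusion and Future Work

We have shown that the threshold theorem of [1] extends exactly to step laws that are nonincreasing on each side, and that two-sided nearest-neighbor walks need $\Theta(\log n)$ operations. For $1-\gamma<\beta\le1$, jumps of arbitrarily small total probability raise the operation count to at least $n^{1-\zeta}$. With binary input, they make the exact problem EXPTIME-complete, and the difficult decision arises one slot after the user leaves the service.

Our hard walks use jump lengths that grow with $n$. They also lie close to the point $\beta=1-\gamma p_0$, where the underlying one-directional walk is indifferent between staying and migrating. The cost differences are small, so the results do not exclude fast approximation to moderate accuracy. We leave open whether, for jumps bounded by a fixed constant, one optimal action can be found with a number of operations polynomial in $\log n$.
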